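\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}

\title{\LARGE\bf Closed-loop guarantees for least-squares identification\\ of noise-driven neuronal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuron can be identified by fitting its internal current with Generalized Orthonormal Basis Functions (GOBFs) and a static nonlinearity, and then closing the loop around an integrator. Since the loop is excitable, the fit seems to promise little about the resulting model. We prove exact guarantees for continuous-time systems driven by white noise, in a stationary regime with finite variance. For any finite set of stable real poles, a nonlinearity minimizes the mean-square equation error among all functions if and only if the closed loop reproduces the stationary law of the filter outputs. The firing rate, read from a filtered voltage at almost any threshold, is then exact, however poor the fit. If the neuron has intrinsic current noise and the input is filtered too, the simulation error differs from the trial-to-trial variability by at most twice a feedforward approximation error, and the input poles determine the worst-case error of a stimulus response within a factor of three. Finally, from any finite record we construct in closed form an ergodic model whose invariant density is exactly the smoothed empirical one.
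\end{abstract}

\section{Introduction}

This paper asks what can be guaranteed about an identified model of an excitable system. We consider the model class of Burghi, Schoukens and Sepulchre \cite{bss}: an integrator, standing for the membrane, in feedback with an operator that maps the voltage to the internal current. Their method fits this operator by least squares, using a bank of Generalized Orthonormal Basis Functions (GOBFs) followed by a static network, and then closes the loop. They prove that the parametrization approximates every fading memory operator, and they obtain a bursting model from twelve filters. They also note that guarantees for identified feedback systems are hard to come by, and they assess their model by simulation.

The obstacle is that a small error in the current can add or delete a spike. Guarantees in nonlinear identification usually rest on a stability constraint built into the parametrization \cite{tobenkin,meroi}, whereas neurons contract only under suitable inputs \cite{bin}. For deterministic chaotic systems, a small one-step error does not even secure the long-run statistics \cite{park}, and several recent methods fit an invariant measure directly \cite{botvinick,giorgini}.

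Linear theory offers a different kind of guarantee. With a white input, the equation-error model of any order is stable, and it matches a finite set of covariances and impulse response coefficients exactly \cite{mullis,soderstrom}; see \cite{byrnes} for covariance matching with filter banks. The system need not be close to the model set. We extend this phenomenon to neuronal systems. We work in continuous time, with a white-noise current and a stationary response of finite variance, and we assume neither contraction nor fading memory.

Our contributions are as follows. In the first three, the least-squares model is the infinite-data minimizer over all static nonlinearities.
\begin{enumerate}
\item The least-squares model is the one and only model in its structure that reproduces the stationary law of the filter outputs (Theorem \ref{thm:main}). If the neuron is conductance-based, so is the model, and it converges to that law exponentially from every initial state (Theorem \ref{thm:cb}).
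\item Suppose the neuron has intrinsic noise, and add a bank of input filters. Then responses to stimuli in the span of that bank are exact in law at every amplitude. We find the worst-case error for other stimuli within a factor of three (Theorem \ref{thm:stim}), and bound the stationary simulation error with a sharp constant (Theorem \ref{thm:val}).
\item For the structure of \cite{bss}, the spike coincidence between model and neuron tends to that between two trials of the neuron as poles are added from a compact set. This needs only that the past voltage determines the internal current, and that the smoothed spike train is a bounded function of a finite voltage window (Theorem \ref{thm:val}).
\item An explicit estimator retains exact invariance for finite sampled records. With input filters and a moment bound, its simulation error, averaged over records, obeys an infinite-horizon bound that involves no mixing time (Theorem \ref{thm:data}).
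\end{enumerate}

One half of Theorem \ref{thm:main} rests on a known principle: replacing a drift by its conditional expectation preserves one-time marginals \cite{gyongy,brunick}. Stationary forms of it appear in coarse-graining \cite{legoll} and in interacting diffusions \cite{lacker}. The other half is related to the recovery of a drift from a stationary density \cite{batz,schwank}. Langevin models that preserve a smoothed density are built in \cite{giorgini} by choosing the whole drift and the diffusion matrix. Here the filters and the noise are prescribed, and only the signals entering the banks may be chosen. To our knowledge, the input-output guarantees and the finite-record construction are new.

Section \ref{sec:problem} states the problem. Section \ref{sec:method} presents the model structure and the results. Section \ref{sec:example} gives an example that proves the lower bounds. The remaining proofs are in the Appendix.

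\section{Problem statement}\label{sec:problem}

We write $\|\cdot\|_q$ for the $L^q$ norm, $\|\cdot\|=\|\cdot\|_2$, $\tv\in[0,1]$ for the total variation distance between laws, and $\KL$ for relative entropy. The letters $c$ and $\lambda$ denote positive constants that may change from line to line.

\subsection{Noise-driven neuronal systems}

Scaling the capacitance to one, we write the membrane equation as
\begin{equation}\label{eq:neuron}
dv_t=-y_t\,dt+\sigma\,dW^1_t+\sigma_0\,dW^2_t .
\end{equation}
Here $v$ is the voltage, $y$ is the internal current minus the mean applied current, and $W=(W^1,W^2)$ is a standard Brownian motion. The applied fluctuation $\sigma\dot W^1$, with $\sigma>0$, is measured. The intrinsic noise $\sigma_0\dot W^2$, with $\sigma_0\ge0$, is not. The experiment in \cite{bss} corresponds to $\sigma_0=0$. We treat the capacitance and $\sigma_0$ as known, since quadratic covariations determine them.

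\begin{defn}\label{def:neuron}
A \emph{stationary neuronal system} is a solution of \eqref{eq:neuron} for $t\in\R$ such that $(v,y,dW)$ is jointly stationary and $\E(v_0^2+y_0^2)<\infty$. We require causality: $v$, $y$ and the increments of $W$ are progressively measurable for a filtration $(\mathcal F_t)$, and the increments of $W$ after time $t$ are independent of $\mathcal F_t$.
\end{defn}

All neurons below are of this kind. The current $y$ may depend on any number of hidden states, including those of dendrites or of other cells.

\subsection{Conductance-based systems}

Some statements use more of the biophysics.

\begin{defn}\label{def:cb}
The system is \emph{conductance-based} if
\[
y_t=\sum_{j=0}^{n_c}g_{j,t}\,(v_t-E_j),
\]
where $g_{0,t}=\bar g_0>0$ and each other $g_{j,t}\in[0,\bar g_j]$ is a Borel function $g_j$ of the past $(v_{t+s})_{s\le0}$. We require a constant $L$ such that
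\[
|g_j(v)-g_j(\tilde v)|\le Le^{LR}\sup|v-\tilde v|
\]
whenever, for some $s\in(0,1]$, the continuous pasts $v,\tilde v$ agree on $(-\infty,-s]$ and are bounded by $R$ on $[-s,0]$.
\end{defn}

Products of Hodgkin--Huxley gates qualify when the derivatives of their rate functions grow at most exponentially. Indeed, a gate lies in $[0,1]$, and the difference between two copies is bounded by the integrated differences of their rates.

\subsection{Identification problem}

We address the following problem: \textit{given a finite bank of filters, determine which features of the behavior of \eqref{eq:neuron} the identified closed-loop model reproduces, without assuming that the neuron is close to the model set.}

\section{Identification method}\label{sec:method}

\subsection{A model structure with two filter banks}

\begin{defn}[cf. \cite{ninness}]
Given positive numbers $p_0,\dots,p_m$, let $b_j=\sqrt{2p_j}$, and let $A_v$ be lower triangular with diagonal entries $-p_j$ and entries $-b_jb_l$ for $l<j$. Put $b_v=(b_j)$. The \emph{GOBF bank} $(sI-A_v)^{-1}b_v$ has entries
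\[
G_j(s)=\frac{\sqrt{2p_j}}{s+p_j}\prod_{l<j}\frac{s-p_l}{s+p_l}.
\]
\end{defn}

Set $a=p_0$, drive this bank by $\dot v+av$, and call its stationary state $x$. The first entry of $x$ is $\sqrt{2a}\,v$. The entries of $x$ span all proper filters of $v$ with denominator $\prod_{j=1}^m(s+p_j)$. Up to a change of coordinates, $x$ is therefore the continuous-time form of the regressor in \cite{bss}: a direct term and $m$ GOBFs.

We also allow a second bank $(A_i,b_i)$, with poles $-q_1,\dots,-q_{m'}<0$, driven by $\dot W^1$. Its stationary state is $z$. The case $m'=0$ is the structure of \cite{bss}. \emph{Whenever $m'\ge1$ we assume $\sigma_0>0$.} We put $\sigma_*=\sigma$ if $m'=0$, and $\sigma_*=\sigma_0$ otherwise.

Let $X=(x,z)\in\R^n$, where $n=m+m'+1$, and let $\mu$ be the law of $X_0$. Define
\[
A=\operatorname{diag}(A_v,A_i),\quad B=\operatorname{diag}(b_v,b_i),\quad
\Gamma=\begin{bmatrix}\sigma&\sigma_0\\1&0\end{bmatrix},
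\]
and $e_1=(1,0)^\top$. If $m'=0$, delete the second blocks of $A,B$ and the second rows of $\Gamma,e_1$. With $C=B\Gamma$,
\begin{equation}\label{eq:state}
dX_t=AX_t\,dt+Be_1(av_t-y_t)\,dt+C\,dW_t .
\end{equation}
Orthonormality of the filters is expressed by
\begin{equation}\label{eq:ortho}
A+A^\top+BB^\top=0 .
\end{equation}
Thus $(A,B)$ is controllable. So is $(A,C)$, because $\Gamma$ has full row rank.

A static nonlinearity $\phi:\R^n\to\R$ defines the closed-loop model
\begin{equation}\label{eq:model}
d\hat X_t=A\hat X_t\,dt+Be_1\big(a\hat v_t-\phi(\hat X_t)\big)dt+C\,dW_t ,
\end{equation}
where $\sqrt{2a}\,\hat v$ is the first entry of $\hat X$. This is \eqref{eq:neuron} with $y$ replaced by $\phi(\hat X)$. By a solution we mean a weak solution along which $\phi(\hat X_t)$ is almost surely locally square integrable in $t$.

The continuous-time, infinite-data form of the criterion in \cite[Sec.~III-D]{bss} is
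\[
J(\phi)=\E\big(y_0-\phi(X_0)\big)^2 .
\]
Its minimizer in $L^2(\mu)$ is $\psi(X_0)=\E[y_0\,|\,X_0]$. We write $\epsilon^2=J(\psi)$, and call \eqref{eq:model} with $\phi=\psi$ the \emph{least-squares model}.

\subsection{Least squares and firing rates}

The criterion $J$ is evaluated on recorded signals and never involves running the model. It nevertheless has an exact closed-loop meaning.

\begin{thm}\label{thm:main}
Consider any stationary neuronal system and any poles. For $\phi\in L^2(\mu)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\phi$ minimizes $J$;
\item[(b)] the model \eqref{eq:model} has a solution with $\hat X_t\sim\mu$ for all $t\ge0$.
\end{enumerate}
This solution is unique in law and stationary. On every window of length $T$,
\begin{equation}\label{eq:window}
\tv\big(X_{[t,t+T]},\hat X_{[t,t+T]}\big)\le\frac{\epsilon\sqrt T}{2\sigma_*}.
\end{equation}
\end{thm}
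\begin{proof}See Appendix \ref{app:main}.\end{proof}

We extend this solution to all $t\in\R$ by stationarity. Although (b) concerns a single time, it constrains the dynamics, because $X$ determines the derivatives of filtered voltages.

\begin{cor}\label{cor:rate}
Let $r$ be any strictly proper filter of $v$ with denominator $\prod_{j=1}^m(s+p_j)$, and let $\hat r$ be the same filter of $\hat v$ in the stationary least-squares model. For almost every threshold $\theta$, the signals $r$ and $\hat r$ have the same mean number of upcrossings of $\theta$ per unit time.
\end{cor}
\begin{proof}
We have $r=\kappa^\top x$ with $\kappa^\top b_v=0$, so $r$ is continuously differentiable with $\dot r=\kappa^\top A_vx$. Let $N_\theta$ count upcrossings in $[0,1]$. For Borel $\varphi\ge0$, the area formula gives
\[
\int\varphi(\theta)\,\E N_\theta\,d\theta=\E\big[\varphi(r_0)\max(\dot r_0,0)\big].
\]
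The right side depends only on $\mu$.
\end{proof}

Thus one low-pass filter and a threshold form a spike detector whose mean count is exact, whatever the value of $\epsilon$. A slow filter does the same for slow events such as bursts.

For conductance-based neurons, the model is an ordinary simulator that can be started anywhere. Let $\mathcal C$ be the class of nonlinearities
\[
\phi(X)=\bar g_0(v-E_0)+\sum_{j=1}^{n_c}\hat g_j(X)(v-E_j)
\]
with Borel $\hat g_j:\R^n\to[0,\bar g_j]$. It includes models whose conductances are networks with scaled logistic outputs.

\begin{thm}\label{thm:cb}
Let the neuron be conductance-based.
\begin{enumerate}
\item[(i)] The minimizer $\psi$ has a version in $\mathcal C$ with locally Lipschitz $\hat g_j$. The least-squares model thus has a unique global strong solution from every initial state.
\item[(ii)] For each $\phi\in\mathcal C$, the model has a unique invariant law $\mu_\phi$, and from $\hat X_0=\xi$,
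\[
\tv(\hat X_t,\mu_\phi)\le c\,(1+|\xi|)\,e^{-\lambda t}.
\]
\item[(iii)] For each $\phi\in\mathcal C$,
\[
\tv(\mu_\phi,\mu)\le c\sqrt{J(\phi)-J(\psi)}.
\]
\end{enumerate}
The constants depend only on the poles, $\sigma,\sigma_0$, and the $\bar g_j,E_j$.
\end{thm}
\begin{proof}See Appendices \ref{app:reg} and \ref{app:cb}.\end{proof}

Only the excess training error appears in (iii). The error $\epsilon$ caused by having too few filters does not.

\subsection{Choice of the input poles}

We next add a deterministic stimulus to the noise. Given $u\in L^2(0,\infty)$, apply the extra current $u(-t)$ for $t\le0$ and observe the state at time $0$. We define this experiment through the Cameron--Martin density
\begin{equation}\label{eq:cm}
\exp\Big(\frac1\sigma\int_{-\infty}^0u(-t)\,dW^1_t-\frac{\|u\|^2}{2\sigma^2}\Big).
\end{equation}
For $u$ of bounded support, this is Girsanov's description of a system stimulated from its stationary regime. Other $u$ are limits of these. Let $\mu^u$ and $\hat\mu^u$ be the resulting laws of $X_0$ and of the state $\hat X_0$ of the least-squares model. Let $\mathcal G$ be the span of the impulse responses of the input bank.

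\begin{thm}\label{thm:stim}
Let $m'\ge1$ and $d=\operatorname{dist}(u,\mathcal G)/\sigma$. For fixed poles, $\sigma$ and $\sigma_0>0$,
\[
\tfrac13\min(d,1)\le\sup\,\tv(\mu^u,\hat\mu^u)\le\min(d,1),
\]
where the supremum is over all stationary neuronal systems. In particular, $\hat\mu^u=\mu^u$ for every $u\in\mathcal G$.
\end{thm}
\begin{proof}
If $u\in\mathcal G$, then \eqref{eq:cm} is a function of $z_0$, and $\hat\mu^u=\mu^u$ by Theorem \ref{thm:main}. In general, replace $u$ by its projection on $\mathcal G$. This changes the law of each experiment by at most $\tv(N(0,1),N(d,1))\le d/\sqrt{2\pi}$, which proves the upper bound. The lower bound is proved in Section \ref{sec:example}.
\end{proof}

Least squares therefore interpolates the neuron's response to growing exponentials of every amplitude, in the spirit of nonlinear moment matching \cite{astolfi}. In the worst case, the input poles should be chosen to approximate the \emph{stimuli} of interest. For $u(t)=e^{-\omega t}$ with $\omega>0$,
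\[
\operatorname{dist}(u,\mathcal G)=\|u\|\prod_j\Big|\frac{\omega-q_j}{\omega+q_j}\Big| .
\]
Dyadically spaced $q_j$, each repeated $n_{\mathrm{rep}}$ times, give an error of at most $3^{-n_{\mathrm{rep}}}\|u\|/\sigma$ for every $\omega$ in their range and every neuron.

\subsection{Validation on a frozen input}

Spike timing is tested by giving the model and the neuron the same current. Let $\I$ be generated by the increments of $W^1$. Take the neuron $v$, a second trial $v'$, and the stationary least-squares model $\hat v$, all driven by $W^1$ and conditionally independent given $\I$. For a feature $S$ of the neuron, write $S'$ and $\hat S$ for the same feature of the other two.

When $S$ is the value of a smoothed spike train, the stationary form of the coincidence measure of \cite{bss} is
\[
\Delta(S,\hat S)=\frac{\E[S\hat S]}{\|S\|\,\|\hat S\|}.
\]
The customary benchmark is the neuron's own reliability \cite{mainen,jolivet}, here $\Delta(S,S')$.

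\begin{thm}\label{thm:val}
Consider a stationary neuronal system.
\begin{enumerate}
\item[(i)] Let $m'\ge1$ and $S=s(X_0)$ with $s\in L^2(\mu)$. Then
\[
\big|\,\|S-\hat S\|-\|S-S'\|\,\big|\le2\,\big\|\E[S|\I]-\E[S|z_0]\big\| .
\]
For every choice of poles, $2$ is the smallest constant valid for all systems and all $\sigma_0>0$.
\item[(ii)] Let $m'=0$. Suppose that $y_0$ is a measurable function of $(v_t)_{t\le0}$, and that $p_1,p_2,\dots$ lie in a compact subset of $(0,\infty)$. Let $S$ be a bounded measurable function of the voltage on a bounded window, with $\|S\|>0$. As $m\to\infty$,
\[
\epsilon\to0\quad\text{and}\quad\Delta(S,\hat S)\to\Delta(S,S').
\]
\item[(iii)] Let the neuron be conductance-based, and let $S$ be a bounded feature of either kind. Simulate the model from any fixed state, with the same $W^1$ and an independent copy of $W^2$. Then the features shifted to time $t$ satisfy $\E[S_t\hat S_t]\to\E[S\hat S]$ and $\|\hat S_t\|\to\|\hat S\|$ as $t\to\infty$.
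\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:val}.\end{proof}

The right side of (i) is twice the error of the best feedforward model of the mean response that uses the input bank. Closing the loop thus costs a factor of two, with no dependence on the horizon or on the sensitivity of the neuron. In (ii), the limit is $1$ exactly when $S=S'$ almost surely. The statement also covers neurons that are chaotic or intrinsically noisy.

\subsection{Estimation from a finite record}

Suppose that $v$ and $W^1$ are sampled with period $t_s$ on $[0,T]$, where $T=Nt_s$. On $[kt_s,(k+1)t_s)$, put
\[
w_t=\begin{bmatrix}
(v_{(k+1)t_s}-v_{kt_s})/t_s+av_{kt_s}\\[2pt]
(W^1_{(k+1)t_s}-W^1_{kt_s})/t_s
\end{bmatrix},
\]
omitting the second entry if $m'=0$. Filter the record by
\[
\dot{\bar X}=A\bar X+Bw,\qquad\bar X_0=0 .
\]
On $[T,T+1]$, let $w$ be the minimum-energy input that returns $\bar X$ to $0$. Write $\langle\cdot\rangle$ for the time average over $[0,T+1]$.

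Let $K_t$ be the Gaussian density with mean $\bar X_t$ and covariance $h^2I$. Put $\rho=\langle K_t\rangle$ and
\begin{equation}\label{eq:net}
\Psi(\xi)=\frac{\big\langle K_t(\xi)\,[\,w_t+D_h(\bar X_t-\xi)\,]\big\rangle}{\rho(\xi)},
\end{equation}
where $D_h=\frac12(h^{-2}\Gamma\Gamma^\top-I)B^\top$. This is a normalized radial basis network with centers along the record. The estimated model is
\begin{equation}\label{eq:est}
d\hat X_t=A\hat X_t\,dt+B\Psi(\hat X_t)\,dt+C\,dW_t .
\end{equation}
For $m'=0$ it is \eqref{eq:model} with $\phi=av-\Psi$. For $m'\ge1$, the second entry of $\Psi$ also corrects the signal entering the input bank. Estimate \eqref{eq:nw} in the Appendix shows that $\Psi$ approximates a kernel regression for $e_1(av-\psi)$.

\begin{thm}\label{thm:data}
(i) For every record and every $h>0$, the map $\Psi$ is globally Lipschitz and $\rho$ is an invariant density of \eqref{eq:est}. The law of $\hat X_t$ converges to $\rho$ in total variation from every initial state.

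(ii) Let $m'\ge1$, and let the record come from a stationary neuronal system with $\E(|v_0|+|y_0|)^{n+2}\le M_0$. On an independent validation run, drive \eqref{eq:est} by the applied current and an independent copy of $W^2$, from a state drawn from $\rho$. Let $s:\R^n\to[0,1]$ be $1$-Lipschitz, $S_t=s(X_t)$, $\hat S_t=s(\hat X_t)$ and $S=S_0$. For every $L$-Lipschitz $\varphi:\R^{m'}\to[0,1]$,
\begin{multline*}
\limsup_{t\to\infty}\big|\,\|S_t-\hat S_t\|^2-\|S-S'\|^2\big|\\
\le2\,\big\|\E[S|\I]-\varphi(z_0)\big\|_1+c\,(1+L)\,\eta ,
\end{multline*}
where
\[
\eta=h+\sqrt{t_s}/h^2+(Th^n)^{-1/2}.
\]
Expectations include the training record, and $c$ depends only on $M_0$, the poles, $\sigma$ and $\sigma_0$.
\end{thm}
\begin{proof}See Appendix \ref{app:data}.\end{proof}

Part (i) makes no assumption on the data. It is here that orthonormality is used: by \eqref{eq:ortho}, the effect of smoothing in all $n$ directions can be cancelled through the one or two inputs of the banks. In (ii), the choice $h=T^{-1/(n+2)}$ and $t_s\le h^6$ gives $\eta\le3T^{-1/(n+2)}$.

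\section{Example}\label{sec:example}

We construct two linear systems that share a least-squares model but have almost opposite responses. This proves the lower bound in Theorem \ref{thm:stim} and the sharpness in Theorem \ref{thm:val}(i). The systems satisfy Definition \ref{def:neuron}; we make no sharpness claim within the conductance-based class.

Identify $L^2(0,\infty)$ with the Hardy space $\mathcal H_2$. Then $\mathcal G^\perp=\Pi\mathcal H_2$, where
\[
\Pi(s)=\prod_j\frac{s-q_j}{s+q_j}=1-b_i^\top(sI-A_i)^{-1}b_i .
\]
Let $H$ be stable and rational with $sH(s)\to1$ as $s\to\infty$. For $M>0$, set
\[
H_+=\Pi H,\qquad H_-=\frac{s-M}{s+M}\,H_+,
\]
\[
v^\pm=\sigma H_\pm\dot W^1+\sigma_0(s+a)^{-1}\dot W^2 .
\]
All the impulse responses here start at $1$, so $v^\pm$ are stationary neuronal systems. They are centered Gaussian processes with the same spectrum, so $x_0$ has the same law in both. Every stable proper multiple of $H_\pm$ lies in $\mathcal G^\perp$, so $x_0$ is independent of $z_0$ in both. Hence they have the same $\mu$ and, by Theorem \ref{thm:main}, the same least-squares model. Yet $H_-\to-H_+$ in $\mathcal H_2$ as $M\to\infty$.

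\emph{Stimulus responses.} Write the component of $u$ orthogonal to $\mathcal G$ as $\Pi g$, so that $\|g\|=\sigma d$. We may assume $d>0$. Take $H=k\tilde g+(s+a)^{-1}$, where $\tilde g$ is stable and rational of relative degree at least two. Such $\tilde g$ are dense in $\mathcal H_2$.

Under the stimulus, $v_0^\pm$ are Gaussian with means $(H_\pm,u)_{L^2}$ and common variance $\sigma^2\|H\|^2+\sigma_0^2/(2a)$. Let $M\to\infty$, then $k\to\infty$, then $\tilde g\to g$. The standardized means tend to $\pm d$. The distance between the two laws tends to $2\Phi(d)-1$, where $\Phi$ is the standard normal distribution function. The common model errs by at least half of that distance for one of the systems. By concavity, $\Phi(d)-\frac12\ge\frac13\min(d,1)$, as required.

\emph{Simulation error.} Take $H=(s+a)^{-1}$. The first system has $y=av+\sigma b_i^\top z$, so it is its own least-squares model. It is therefore also the model of the second. For the second system and $S=v_0$, we have $\E[S|z_0]=0$ and
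\begin{gather*}
\|\E[S|\I]\|=\sigma\|H\|,\qquad\|S-S'\|^2=\sigma_0^2/a,\\
\|S-\hat S\|^2=\sigma^2\|H_+-H_-\|^2+\sigma_0^2/a .
\end{gather*}
Letting $M\to\infty$ and $\sigma_0\to0$ shows that the constant $2$ cannot be lowered.

\section{Conclusion}

Under white-noise excitation, minimizing the equation error over all static nonlinearities is the same as matching the stationary law of the filter outputs in closed loop. This gives exact statements about firing rates and stimulus responses for small filter banks, and it bounds the simulation error without a stability assumption on the neuron.

The identities hold in continuous time, without voltage measurement noise, and with the background noise used in training. They do not cover the autonomous, noise-free behavior of the model. The constants in Theorem \ref{thm:cb} may be large, and the rate in Theorem \ref{thm:data} worsens with the number of filters. It would be useful to have a small parametric network that keeps the exact invariance of \eqref{eq:net}.

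\appendix

\subsection{Two standard tools}

The first is a special case of the superposition principle \cite[Theorem 2.5]{trevisan}, combined with the equivalence of martingale problems and weak solutions \cite[Sec.~5.4]{ks}.

\begin{lem}\label{lem:sup}
Let $\nu$ be a probability measure on $\R^n$ and $F\in L^1(\nu)$ a Borel vector field. Suppose that
\begin{equation}\label{eq:fp}
\int\big(F\cdot\nabla\varphi+\tfrac12\operatorname{tr}(CC^\top\nabla^2\varphi)\big)\,d\nu=0
\end{equation}
for all $\varphi\in C^2_c(\R^n)$. Then on every $[0,T]$, the equation $dX=F(X)dt+C\,dW$ has a weak solution with $X_t\sim\nu$ for all $t$.
\end{lem}

For the second, consider processes of the form
\begin{equation}\label{eq:Y}
dX=AX\,dt+C\,dY,\quad dY=\alpha_t\,dt+dW,\quad Y_0=0 .
\end{equation}
Choose $\gamma\in\R^2$ with $\Gamma\gamma=e_1$ and $|\gamma|=1/\sigma_*$. The neuron \eqref{eq:state} has this form with $\alpha_t=\gamma(av_t-y_t)$, and similarly for the model. For Borel $\alpha:\R^n\to\R^2$, an \emph{$\alpha$-solution} is one in which $\alpha_t=\alpha(X_t)$ is almost surely locally square integrable.

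\begin{lem}\label{lem:gir}
(i) The initial law of an $\alpha$-solution determines the law of $(X,W)$. If $\alpha$ has linear growth, solutions exist from every state and form a Markov family. Its transition laws are equivalent to Lebesgue measure.

(ii) Let $X$ satisfy \eqref{eq:Y} with a progressively measurable $\alpha_t$, and suppose $\E\int_0^T(|\alpha_t|^2+|\alpha(X_t)|^2)dt<\infty$. Let $\hat X$ be an $\alpha$-solution with the same initial law. The laws $P$ of $(X_0,Y_{[0,T]})$ and $\hat P$ of $(\hat X_0,\hat Y_{[0,T]})$ satisfy
\[
\KL(P\,\|\,\hat P)\le\tfrac12\,\E\int_0^T|\alpha_t-\alpha(X_t)|^2dt .
\]
\end{lem}
\begin{proof}
The path $X$ is a causal linear function of $(X_0,Y)$. Let $P_0$ be the product of the initial law and Wiener measure. By \cite[Sec.~7.2]{ls}, an $\alpha$-solution has $P_0$-density
\[
Z=\exp\Big(\int_0^T\alpha(X)\cdot dY-\tfrac12\int_0^T|\alpha(X)|^2dt\Big),
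\]
with $Z=0$ where the last integral is infinite. This gives uniqueness, since $W=Y-\int\alpha(X)dt$.

Under linear growth, $Z$ is positive with mean one \cite[Sec.~3.5]{ks}. This gives existence, and well-posedness gives the Markov property. Under $P_0$ the transition laws are Gaussian, and they are nondegenerate by controllability.

For (ii), we have $\KL(P\|P_0)\le\frac12\E\int_0^T|\alpha_t|^2dt$ by \cite[Proposition 1]{lehec}. Subtract
\[
\E_P\log Z=\E\int_0^T\big(\alpha(X_t)\cdot\alpha_t-\tfrac12|\alpha(X_t)|^2\big)dt .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $F_\phi$ be the drift of \eqref{eq:model}. Apply It\^o's formula to $\varphi(X_t)$ in \eqref{eq:state} and take expectations. By stationarity, the expected drift of $\varphi(X_t)$ is zero. Conditioning on $X_t$ replaces $y_t$ by $\psi(X_t)$, so \eqref{eq:fp} holds for $\mu$ and $F_\psi$.

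Lemma \ref{lem:sup} gives a weak solution with marginals $\mu$ on each $[0,T]$. It meets the integrability requirement because $v,\psi\in L^2(\mu)$. By Lemma \ref{lem:gir}(i), these solutions are unique in law and consistent in $T$. A time shift gives a solution with the same initial law, so $(\hat X,dW)$ is stationary. Changing $\psi$ on a $\mu$-null set does not affect this solution. Thus (a) implies (b).

Conversely, (b) and It\^o's formula give \eqref{eq:fp} for $\mu$ and $F_\phi$. Let $\nu=(\phi-\psi)\mu$, a finite signed measure, and let $e=Be_1\ne0$. Subtracting the two identities gives
\[
\int e\cdot\nabla\varphi\,d\nu=0,\qquad\varphi\in C_c^2(\R^n).
\]
Hence $\int\varphi(\xi+te)\,\nu(d\xi)$ is constant in $t$. It tends to zero as $t\to\infty$ by dominated convergence. Therefore $\nu=0$, which is (a).

Finally, Lemma \ref{lem:gir}(ii) gives $\KL(P\|\hat P)\le T\epsilon^2/(2\sigma_*^2)$. By Pinsker's inequality,
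\begin{equation}\label{eq:pinsker}
\tv(P,\hat P)\le\epsilon\sqrt T/(2\sigma_*),
\end{equation}
and \eqref{eq:window} follows. \qed

\subsection{Regularity of the conditional conductances}\label{app:reg}

\begin{lem}\label{lem:reg}
Let the neuron be conductance-based, and let $g$ be the constant $1$ or one of the $g_{j,0}$. The measure $\E[g;X_0\in d\xi]$ has a locally Lipschitz density. For $g=1$, this density is everywhere positive.
\end{lem}
\begin{proof}
By stationarity we may work at a time $\tau\in(0,1]$, to be fixed below. Condition on $X_0$ and on the voltage up to time $0$. No constant below depends on this past.

On $[0,\tau]$ we have $dv=-av\,dt+(\sigma,\sigma_0)\,dY$. Thus $f_t=av_t-y_t$ is a causal function of $Y$, with $|f_t|\le c(1+|v_t|)$. As in Lemma \ref{lem:gir}, the law of $Y$ has density
\[
Z=\exp\Big(\int_0^\tau f\,\gamma\cdot dY-\tfrac12|\gamma|^2\int_0^\tau f^2dt\Big)
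\]
with respect to Wiener measure. We now work under Wiener measure. Until $\tau$ is fixed, $c$ does not depend on it.

\emph{Step 1: conditioning on the endpoint.} Put
\[
k_t=e^{A(\tau-t)}C,\qquad Q(s)=\int_0^se^{Ar}CC^\top e^{A^\top r}dr .
\]
The matrix $Q(s)$ is positive definite for $s>0$. The vector $\zeta=\int_0^\tau k\,dY=X_\tau-e^{A\tau}X_0$ is independent of the bridge
\[
\beta_t=Y_t-\int_0^tk_s^\top Q(\tau)^{-1}\zeta\,ds .
\]
Given $X_\tau=\xi$, we have $dY=d\beta+\ell^\xi_t\,dt$, where
\[
\ell_t^\xi=k_t^\top Q(\tau)^{-1}(\xi-e^{A\tau}X_0).
\]
Let $\Lambda=\|\ell^\xi\|_{L^2(0,\tau)}$. A superscript $\xi$ will denote evaluation along this conditioned path. The density sought, conditional on the past, is
\begin{equation}\label{eq:density}
\pi(\xi)=c_\tau\,e^{-\Lambda^2/2}\,\E[g^\xi Z^\xi],
\end{equation}
where $c_\tau$ is the Gaussian normalizing constant.

The standard decomposition of a Gaussian bridge \cite{sottinen} is $d\beta=d\tilde W+\vartheta\,dt$. Here $\tilde W$ is a Brownian motion in the filtration of $\beta$, and
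\[
\vartheta_t=-k_t^\top Q(\tau-t)^{-1}\int_0^tk\,d\beta .
\]
This defines the stochastic integral in $Z^\xi$. The vector $\vartheta_t$ is the component of $k_t^\top Q(\tau-t)^{-1}\int_t^\tau k\,dY$ orthogonal to $\zeta$. Hence
\begin{align*}
\E|\vartheta_t|^2&\le\operatorname{tr}\big(Q(\tau-t)^{-1}k_tk_t^\top\big)\\
&=(\log\det Q)'(\tau-t)\le c/(\tau-t),
\end{align*}
because $\det Q$ is analytic and positive on $(0,1]$. Since $\vartheta$ is centered Gaussian, the variable
\[
\Theta=\sup_{t\le\tau}|\tilde W_t|+\int_0^\tau|\vartheta_t|\,dt
\]
satisfies $\|\Theta\|_q\le c\sqrt{q\tau}$ for all $q\ge1$.

\emph{Step 2: a moment bound.} Let $V=1+|\xi|+\Theta+\sqrt\tau\Lambda$. Solving for $v^\xi$ backward from its value at $\tau$ gives $\sup_{[0,\tau]}|v^\xi|\le cV$, and hence $\sup|f^\xi|\le cV$. Write
\[
\log Z^\xi=M-\tfrac12[M]+M',
\]
where $M=\int_0^\tau f^\xi\gamma\cdot d\tilde W$ has quadratic variation $[M]$, and $M'=\int_0^\tau f^\xi\gamma\cdot(\vartheta+\ell^\xi)dt$. Then $[M]+|M'|\le cV^2$. Since $\E e^{4M-8[M]}\le1$, the Cauchy--Schwarz inequality gives
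\[
\E(Z^\xi)^2\le\big(\E e^{6[M]+4M'}\big)^{1/2}\le\big(\E e^{cV^2}\big)^{1/2}.
\]
By the bound on $\Theta$, we can fix $\tau$ so small that, for every $R$,
\begin{equation}\label{eq:Zbound}
\|Z^\xi\|\le c_R\,e^{\Lambda^2/4},\qquad|\xi|\le R .
\end{equation}

\emph{Step 3: dependence on the endpoint.} Let $|\xi|,|\xi'|\le R$ and $\delta=|\xi-\xi'|$. Replacing $\xi$ by $\xi'$ changes $\Lambda$, $\ell^\xi$ and $v^\xi$ by at most $c\delta$, uniformly in time. By Definition \ref{def:cb},
\[
|g^\xi-g^{\xi'}|+\sup|f^\xi-f^{\xi'}|\le c_R\,e^{cV}\delta .
\]
The It\^o isometry and the bound on $\Theta$ then give
\[
\|\log Z^\xi-\log Z^{\xi'}\|\le c_R\,e^{c\Lambda}\delta .
\]
Use $|Z-Z'|\le(Z+Z')|\log Z-\log Z'|$, Cauchy--Schwarz and \eqref{eq:Zbound} in \eqref{eq:density}. We obtain $\pi(\xi)\le c_R$ and
\[
|\pi(\xi)-\pi(\xi')|\le c_R\,e^{-\Lambda^2/4+c_R\Lambda}\,\delta\le c_R'\,\delta .
\]
These bounds are uniform in the past, so they survive averaging over it. For $g=1$, \eqref{eq:density} is positive.
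\end{proof}

\subsection{Proof of Theorem \ref{thm:cb}}\label{app:cb}

(i) Since $v_0$ is a function of $X_0$, we may take $\hat g_j(X_0)=\E[g_{j,0}|X_0]$. This is a ratio of two densities from Lemma \ref{lem:reg}, so it is locally Lipschitz with values in $[0,\bar g_j]$. The drift of the model is then locally Lipschitz with linear growth.

(ii) Every $\phi\in\mathcal C$ satisfies $|\phi|\le c(1+|v|)$ and $v\phi\ge\bar g_0v^2/2-c$. It\^o's formula gives $\E\hat v_t^2\le e^{-\bar g_0t}\hat v_0^2+c$. The vector $\hat x-b_v\hat v$ is a stable linear filter of $\hat v$, and $\hat z$ is an Ornstein--Uhlenbeck process. Therefore
\begin{equation}\label{eq:lyap}
\|\hat X_t\|\le c\,e^{-\lambda t}|\xi|+c_0 .
\end{equation}
Fix $t_0$ with $ce^{-\lambda t_0}\le1/4$, and let $\mathsf P$ be the transition kernel at time $t_0$.

Let $\pi_\xi$ be the density of $\mathsf P(\xi,\cdot)$, and let $\pi^0_\xi$ be the Gaussian density obtained with $\alpha_t=0$ in \eqref{eq:Y}. For $|\xi|\le8c_0$, Lemma \ref{lem:gir}(ii) gives $\KL(\pi^0_\xi\|\pi_\xi)\le c$. Hence
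\[
\int\pi^0_\xi\log^+(\pi^0_\xi/\pi_\xi)\le c+1 .
\]
Also $\pi^0_\xi\ge c_1>0$ on the unit ball. The part of that ball where $\pi_\xi<c_1e^{-M}$ thus has volume at most $(c+1)/(c_1M)$. For large $M$, this is less than a quarter of the ball. It follows that
\[
\tv(\pi_\xi,\pi_{\xi'})\le1-\delta,\qquad|\xi|,|\xi'|\le8c_0,
\]
with $\delta\in(0,1)$ uniform over $\mathcal C$.

We conclude by the argument of \cite{hm}. Put $\kappa=\delta/(2c_0)$, and give distinct points $\xi,\xi'$ the distance $2+\kappa R$, where $R=|\xi|+|\xi'|$. After one maximally coupled step, the expected distance is at most
\[
2\tv(\pi_\xi,\pi_{\xi'})+\kappa R/4+\delta .
\]
If $R\le8c_0$, this is at most $(1-\delta/2)(2+\kappa R)$. If $R>8c_0$, it is at most $2+\kappa R/2\le\frac{1+\delta}{1+2\delta}(2+\kappa R)$. So $\mathsf P$ is a strict contraction, uniformly over $\mathcal C$, for the associated transport distance, which is
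\[
\|\nu-\nu'\|_*=\int(1+\kappa|\xi|)\,d|\nu-\nu'| .
\]
Its fixed point $\mu_\phi$ is invariant for all times, because the transition kernels commute. This proves (ii).

(iii) The contraction gives $\|\mu-\mu_\phi\|_*\le c\|\mu-\mu\mathsf P\|_*$. Since $\mu$ is invariant for $\psi\in\mathcal C$, \eqref{eq:lyap} bounds the second moments of $\mu$ and $\mu\mathsf P$ by a constant. By Cauchy--Schwarz, $\|\mu-\mu\mathsf P\|_*$ is at most a constant times the Hellinger distance, and hence at most $c\,\KL(\mu\|\mu\mathsf P)^{1/2}$. Apply Lemma \ref{lem:gir}(ii) to the stationary least-squares model and the model $\phi$:
\[
\KL(\mu\|\mu\mathsf P)\le\frac{t_0}{2\sigma_*^2}\int(\phi-\psi)^2d\mu .
\]
The integral equals $J(\phi)-J(\psi)$. \qed

\subsection{Proof of Theorem \ref{thm:val}}\label{app:val}

Write $\bar S=\E[S|\I]$. Conditional independence gives
\begin{equation}\label{eq:ci}
\E[S\hat S]-\E[SS']=\E[\bar S(\hat S-S)] .
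\end{equation}

(i) Let $D=\|S-\hat S\|$, $D_0=\|S-S'\|$ and $\varphi=\E[S|z_0]$. The neuron and the model share $z_0$. By Theorem \ref{thm:main}, $\|\hat S\|=\|S\|$ and $\E[\varphi(\hat S-S)]=0$. Thus
\[
|D^2-D_0^2|=2\big|\E[(\bar S-\varphi)(\hat S-S)]\big|\le2\|\bar S-\varphi\|\,D .
\]
Divide by $D+D_0$; if this is zero there is nothing to prove. Sharpness was shown in Section \ref{sec:example}.

(ii) Almost surely, $\mathcal L(p)=\int_0^\infty e^{-pt}v_{-t}\,dt$ converges absolutely for all $\operatorname{Re}p>0$. The entries of $x$ at time $0$ determine $\mathcal L$ and its derivatives at $p_1,\dots,p_m$, according to multiplicity. The $p_j$ either accumulate in $(0,\infty)$ or repeat some value infinitely often. By the identity theorem, the infinite bank determines $\mathcal L$, and hence the past of $v$. An injective Borel map between standard Borel spaces has a Borel inverse, so $y_0$ is measurable with respect to the infinite bank. The banks are nested, and martingale convergence gives $\epsilon\to0$.

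Assume $|S|\le1$ and fix $\delta>0$. Choose a bounded Lipschitz function $\varphi(W)$ of finitely many increments of $W^1$ with $\|\bar S-\varphi\|_1<\delta$. This choice does not depend on $m$. After a time shift, $S$ and $\varphi$ depend only on some interval $[0,T]$.

Let $\alpha=\gamma(av-\psi)$, and consider the following function of $(X_0,Y)$:
\[
S\cdot\varphi\Big(Y-\int_0^\cdot\alpha(X_t)\,dt\Big).
\]
For the model, it equals $\hat S\varphi(W)$. For the neuron, the argument of $\varphi$ is $W-\gamma\int_0^\cdot(y-\psi(X))dt$, whose expected uniform distance from $W$ is at most $T\epsilon/\sigma$. By \eqref{eq:pinsker}, $|\E[\varphi(\hat S-S)]|\le c\,\epsilon$, with $c$ independent of $m$. Thus \eqref{eq:ci} is at most $2\delta+c\,\epsilon$ in absolute value. Let $m\to\infty$ and then $\delta\to0$. Finally, \eqref{eq:window} gives $\|\hat S\|\to\|S\|$.

(iii) By Theorem \ref{thm:cb}, the joint law of the simulated state and the noise increments on $[t-T,t+T]$ converges in total variation to its stationary counterpart, for each $T$. This gives the convergence of $\|\hat S_t\|$. The simulation is a function of $W^1$ and independent noise, so $\E[S_t\hat S_t]=\E[\bar S_t\hat S_t]$. Approximate $\bar S$ in $L^1$ by a bounded function of the increments on a finite window, and let $t\to\infty$. \qed

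\subsection{Proof of Theorem \ref{thm:data}}\label{app:data}

(i) The map $\Psi$ is a linear map plus a weighted average of bounded vectors. The weights are proportional to
\[
\exp\big((\xi\cdot\bar X_t-\tfrac12|\bar X_t|^2)/h^2\big).
\]
The derivative of this average is $h^{-2}$ times a covariance of bounded vectors, so $\Psi$ is globally Lipschitz.

Since $h^2\nabla K_t=(\bar X_t-\xi)K_t$, we have
\begin{align}
\rho\Psi&=\big\langle K_tw_t+\tfrac12(\Gamma C^\top-h^2B^\top)\nabla K_t\big\rangle,\label{eq:rhopsi}\\
\langle K_t\dot{\bar X}_t\rangle&=A\xi\rho+h^2A\nabla\rho+B\langle K_tw_t\rangle .\notag
\end{align}
The probability flux of \eqref{eq:est} at the density $\rho$ is therefore
\begin{multline*}
(A\xi+B\Psi)\rho-\tfrac12CC^\top\nabla\rho\\
=\langle K_t\dot{\bar X}_t\rangle-h^2\big(A+\tfrac12BB^\top\big)\nabla\rho .
\end{multline*}
The first term on the right has divergence $-\langle\partial_tK_t\rangle=0$, because the path $\bar X$ is closed. The second has zero divergence because $A+\frac12BB^\top$ is skew-symmetric, by \eqref{eq:ortho}. So \eqref{eq:fp} holds. Lemma \ref{lem:sup} and uniqueness of solutions show that $\rho$ is invariant.

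The model has the form \eqref{eq:Y} with $\alpha=\Gamma^\top(\Gamma\Gamma^\top)^{-1}\Psi$. By Lemma \ref{lem:gir}(i), its transition laws are mutually equivalent. Doob's theorem \cite{kulik} states that such a process, if it has an invariant probability, converges to it in total variation from every state.

(ii) We may assume $\eta\le1$, since the left side is at most $1$. Then $h\le1$, $t_s\le h^4$ and $Th^n\ge1$.

\emph{Step 1: the filtered record.} Let $U_t=(v_t+a\int_0^tv\,ds,\,W^1_t)$, so that $dX=AX\,dt+B\,dU$. Let $\tilde U$ be its piecewise linear interpolant. Both $U_t-\tilde U_t$ and $\dot{\tilde U}_t-w_t$ are bounded by $c\sqrt{t_s}$ in $L^{n+2}$. Variation of constants and integration by parts give
\[
\|X_t-\bar X_t\|_{n+2}\le c\,(\sqrt{t_s}+e^{-\lambda t}),\qquad t\le T .
\]
Also $\|X_t\|_{n+2}\le c$. Hence $\bar X_t$ is bounded in $L^{n+2}$ on $[0,T+1]$, and so is $w_t$ on $[T,T+1]$. By stationarity, every $1$-Lipschitz $F:\R^n\to\R$ satisfies
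\begin{equation}\label{eq:bias}
\Big|\E\!\int\! F\rho-\!\int\! F\,d\mu\Big|\le c\big(h+\sqrt{t_s}+1/T\big)\le c\,\eta .
\end{equation}

\emph{Step 2: the network.} Let $\omega_k$ be the increment of $W$ over $I_k=[kt_s,(k+1)t_s)$. On $I_k$,
\[
w_t=\Gamma\omega_k/t_s+e_1\bar f_t,\qquad\bar f_t=av_{kt_s}-\frac1{t_s}\int_{I_k}y\,ds .
\]
We claim that
\begin{equation}\label{eq:nw}
\E\Big\|\rho\Psi-\frac{e_1}{T+1}\int_0^TK_t\bar f_t\,dt\Big\|_{L^1(\R^n)}\le c\,\eta .
\end{equation}
We use \eqref{eq:rhopsi} and the bounds $\|\nabla^jK_t\|_{L^1}\le ch^{-j}$ for $j=0,1,2$. The term containing $h^2B^\top$ contributes at most $ch$. The interval $[T,T+1]$ contributes at most $c/(Th)\le c\eta$. What remains is
\[
\frac{\Gamma}{T+1}\sum_{k<N}\int_{I_k}\Big(K_t\frac{\omega_k}{t_s}+\tfrac12C^\top\nabla K_t\Big)dt .
\]
On $I_k$, the increment $\bar X_t-\bar X_{kt_s}$ equals $(t/t_s-k)C\omega_k$, up to a term whose $L^3$ norm is at most $ct_s$. Expand $K_t$ to first order, and $\nabla K_t$ to order zero, in this increment. The $k$th integral becomes
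\[
M_k=K_{kt_s}\omega_k-\tfrac12(\omega_k\omega_k^\top-t_sI)\,C^\top\nabla K_{kt_s}
\]
plus a remainder with expected $L^1(\R^n)$ norm at most $ct_s^{3/2}/h^2$. Together the remainders contribute at most $c\sqrt{t_s}/h^2$.

The $M_k(\xi)$ are martingale differences, because $\bar X_{kt_s}$ is $\mathcal F_{kt_s}$-measurable. The moment bound of Step 1 gives
\[
\E\int|M_k|^2(1+|\xi|)^{n+1}d\xi\le\frac{c}{h^n}\Big(t_s+\frac{t_s^2}{h^2}\Big)\le\frac{c\,t_s}{h^n}.
\]
The function $(1+|\xi|)^{-n-1}$ is integrable. Cauchy--Schwarz and orthogonality therefore give
\[
\E\Big\|\sum_{k<N}M_k\Big\|_{L^1(\R^n)}\le c\,(Th^{-n})^{1/2}.
\]
Dividing by $T+1$ completes the proof of \eqref{eq:nw}.

\emph{Step 3: validation.} Given the record, $\hat X_t$ has density $\rho$ at all times. The second entry of \eqref{eq:nw} thus gives $\E|\Psi_2(\hat X_t)|\le c\eta$. Since
\[
\frac{d}{dt}(\hat z-z)=A_i(\hat z-z)+b_i\Psi_2(\hat X),
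\]
we get $\limsup_t\E|\hat z_t-z_t|\le c\eta$. Combining this with \eqref{eq:bias} for the $(1+L)$-Lipschitz function $\varphi s$ gives
\[
\limsup_{t\to\infty}\big|\E[\varphi(z_t)(\hat S_t-S_t)]\big|\le c\,(1+L)\,\eta .
\]
Applying \eqref{eq:bias} to $s^2$ gives $|\E\hat S_t^2-\E S^2|\le c\eta$.

The model is conditionally independent of the validation neuron given $\I$. As in \eqref{eq:ci},
\begin{multline*}
\|S_t-\hat S_t\|^2-\|S-S'\|^2\\
=\E\hat S_t^2-\E S^2-2\,\E[\bar S_t(\hat S_t-S_t)] .
\end{multline*}
Write $\bar S_t=\varphi(z_t)+(\bar S_t-\varphi(z_t))$. The bound $|\hat S_t-S_t|\le1$ and stationarity give the result. \qed

\end{document}
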